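\documentclass[a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algorithmic,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Evaluating the optimal transport loss of a quantum ensemble\\ in polynomial time with the optimal number of copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal transport loss is a cost function for training a generative model on an ensemble of quantum states, and every evaluation of it consumes copies of the training states.
For $M$ training states and accuracy $\varepsilon$, the error bound of Tezuka, Uno, and Yamamoto asks for $O(M^2/\varepsilon^2)$ copies of each state, assuming that the model is separated from the data.
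In this paper, we give a polynomial-time algorithm that finds both the loss and a near-optimal transport plan from $O(\log M/\varepsilon^2)$ copies of each state, for any number of qubits and without separation.
We prove that this number is optimal among all measurements, for either output alone.
The key idea is a cutting-plane method that needs only $O(M)$ positive answers from a weak threshold test each time its error is halved.
We also show that the optimal number of copies without quantum memory is $\Theta(M/\varepsilon^2)$, and that the original estimator needs $\Theta(M\log M/\varepsilon^2)$.
\end{abstract}

\section{Introduction}

In machine learning for quantum data, the data are a consumable resource: a training state cannot be cloned, and measuring it disturbs it.
This matters particularly for generative models of quantum ensembles \cite{TUY,QuDDPM}, whose loss compares every training state with every generated state.
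Tezuka, Uno, and Yamamoto \cite{TUY} proposed to train such a model with an optimal transport loss (OTL) built on a local ground cost.
They proved that, if each of the $M^2$ ground costs is measured with $N_s$ shots and all of them are bounded away from zero, then the error of the OTL is $O(\sqrt{M/N_s})$ at fixed confidence.
Accuracy $\varepsilon$ is thus guaranteed by $O(M^2/\varepsilon^2)$ copies of each training state.
They left the use of quantum memory as a direction for future work.

Later results already improve this count.
The squared ground costs are expectation values of $M$ known observables, so shadow tomography \cite{Aaronson} applies.
It estimates them to accuracy $\varepsilon'$ from $O(\log^2M/\varepsilon'^2)$ copies by a measurement obtained from the minimax theorem \cite{JHL,GPSTW}, or from $O(\log^5M/\varepsilon'^2)$ copies in polynomial time \cite{Li}.
Without separation, taking the square root forces $\varepsilon'=\varepsilon^2$ in this reduction.
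The work closest to ours is that of Chen, O'Donnell, Pelecanos, and Wright \cite{COPW}.
They perform online shadow tomography on $n$ qubits with $O(\sqrt n\log M/\varepsilon'^3)$ copies.
Their Appendix~A also shows that some measurement selects a nearly best one of $m$ observables from $O(\log m/\varepsilon^2)$ copies.
Applied to the labeled mixture of the training states with $m=M!$, this implies that $O(\log M/\varepsilon^2)$ copies of each state suffice for a ground cost that is \emph{linear} in the state.
However, the resulting measurement has $M!$ outcomes and comes with no efficient implementation, and the cost of \cite{TUY} is not linear.
In a different model, with random samples, fixed large dimension, and constant accuracy, Yao et al.\ \cite{Yao} place the total sample size for the Wasserstein distance between $M^{1-\gamma}$ and $O(M\log M)$, where $\gamma>0$ can be made small by increasing the dimension.

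In this paper, we determine the number of copies up to a universal constant and attain it in polynomial time; see Table~\ref{tab}.
The algorithm never learns the whole cost matrix.
It only asks whether single costs lie below chosen thresholds, using a test that disturbs the copies mainly when the answer is positive.
Such tests go back to \cite{AR,BO}, and measuring their damage by the expected number of disturbed copies is an idea that we attribute to \cite{COPW}; we prove a version adapted to the square root.
The thresholds come from a randomized cutting-plane method \cite{BV,KV} on the dual transport problem, and cutting planes were used to save queries in matching problems in \cite{Blikstad}.
The usual volume argument only bounds the total number of cuts, and this loses a factor depending on $\varepsilon$.
Our main new step is a spanning-tree estimate showing that $O(M)$ cuts suffice \emph{at each scale of accuracy}.
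The damage then forms a geometric series.

\begin{table}[ht]
\centering
\caption{Copies of each training state for accuracy $\varepsilon$ at fixed confidence, for bounds independent of the number of qubits. The factors $\varepsilon^{-4}$ become $\varepsilon^{-2}$ if all costs exceed a positive constant.}
\label{tab}
\begin{tabular}{lll}\hline
method & copies & polynomial time\\ \hline
equal shots, bound of \cite{TUY} (with separation) & $O(M^2/\varepsilon^2)$ & yes\\
shadow tomography \cite{JHL,GPSTW} & $O(\log^2M/\varepsilon^4)$ & not known\\
shadow tomography \cite{Li} & $O(\log^5M/\varepsilon^4)$ & yes\\ \hline
equal shots (Proposition~\ref{prop:shots}) & $\Theta(M\log M/\varepsilon^2)$ & yes\\
best method without quantum memory (Theorem~\ref{th:single}) & $\Theta(M/\varepsilon^2)$ & yes\\
best method (Theorems~\ref{th:upper} and \ref{th:lower}) & $\Theta(\log M/\varepsilon^2)$ & yes\\ \hline
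\end{tabular}
\end{table}

Section~\ref{sec:pre} formulates the task, and Section~\ref{sec:alg} describes the algorithm.
Section~\ref{sec:perf} states the upper and lower bounds, and Section~\ref{sec:con} concludes.
The proofs are collected in the appendices.

\section{Preliminaries}
\label{sec:pre}

We recall the loss in Sec.~\ref{sec:loss}, and state the estimation task and the earlier bound in Sec.~\ref{sec:task}.

\subsection{The loss and its ground cost}
\label{sec:loss}

Let $M\ge2$.
We are given unknown $n$-qubit training states $\{\ket{\psi_i}\}_{i=1}^M$ and known circuits $\{U_j\}_{j=1}^M$.
In the generative model, $U_j=U(z_j,\theta)$ is the model circuit at the $j$-th sampled latent variable.

\begin{definition}[OTL with local ground cost \cite{TUY,Khatri}]
Put
\begin{equation}
H_j=U_j\Big(\frac1n\sum_{l=1}^n\ket1\!\bra1_l\Big)U_j^\dagger,\qquad
c_{ij}=\sqrt{\bra{\psi_i}H_j\ket{\psi_i}}\in[0,1].
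\end{equation}
The cost of a permutation $\sigma$ of $\{1,\dots,M\}$ and the OTL are
\begin{equation}
c(\sigma)=\frac1M\sum_{i=1}^Mc_{i\sigma(i)},\qquad \cL=\min_\sigma c(\sigma).
\end{equation}
\end{definition}

By Birkhoff's theorem, $\cL$ equals the minimum over all transport plans with uniform marginals.

\subsection{Estimation task}
\label{sec:task}

Training needs the plan as well as the loss, because the gradient is evaluated on the matched pairs.

\begin{definition}[$\varepsilon$-accurate procedure]
\label{def:task}
A procedure with $K$ copies receives $\bigotimes_i\ket{\psi_i}^{\otimes K}$ and outputs a number $\hat\cL$ and a permutation $\hat\sigma$.
It is $\varepsilon$-accurate if, for every $n$, all circuits, and all training states, with probability at least $9/10$,
\begin{equation}
\label{eq:goal}
|\hat\cL-\cL|\le\varepsilon\qquad\text{and}\qquad c(\hat\sigma)\le\cL+\varepsilon .
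\end{equation}
It has no quantum memory if it measures the copies one at a time, each once, with POVMs that may depend on all earlier outcomes.
\end{definition}

A \emph{shot} on the pair $(i,j)$ measures $U_j^\dagger\ket{\psi_i}$ in the computational basis and returns the fraction of ones.
This is a random variable in $[0,1]$ with mean $c_{ij}^2$.
The \emph{equal-shot estimator} of \cite{TUY} replaces every $c_{ij}$ by the square root of the mean of $N_s$ shots and solves the resulting transport problem.
It uses $K=MN_s$ copies, and we denote its value by $\tilde\cL$.
The bound that we improve is the following.

\begin{proposition}[{\cite[Sec.~4.2]{TUY}}]
\label{prop:old}
If $c_{ij}>g>0$ for all $i,j$, then with probability at least $1-\delta$,
\begin{equation}
|\tilde\cL-\cL|<\sqrt{\frac{2M}{\delta}}\sqrt{\frac{1-g}{N_s}+\frac{(1-g)^2}{4N_s^2g}}+\frac{1-g}{2N_s\sqrt g}.
\end{equation}
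\end{proposition}

\section{Algorithm for evaluating the loss with quantum memory}
\label{sec:alg}

The $K$ copies of $\ket{\psi_i}$ are stored in the $i$-th register and are reused throughout.
Section~\ref{sec:test} defines the only quantum operation that we apply, and Sec.~\ref{sec:cut} explains how the operations are chosen.
We write $\Lambda=\ln(1+2M)$ and $x_+=\max\{x,0\}$.

\subsection{Weak threshold test for the ground cost}
\label{sec:test}

\begin{definition}[Test of the pair $(i,j)$ with threshold $a$ and tolerance $\Delta>0$]
\label{def:test}
If $a\le\Delta$, answer ``no'' without measuring.
Otherwise, let $T=\sum_{k=1}^KH_j^{(k)}$, where $H_j^{(k)}$ acts on the $k$-th copy in register $i$, and put
\begin{equation}
\varphi(t)=\min\Big\{\frac\pi2,\ \frac{e^{\beta(Ka^2-t)_+}-1}{M}\Big\},\qquad \beta=\frac{\Lambda}{Ka\Delta}.
\end{equation}
Measure the register with the Kraus operators $A_1=\sin\varphi(T)$ for ``yes'' and $A_0=\cos\varphi(T)$ for ``no''.
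\end{definition}

To implement the test, apply $U_j^\dagger$ to all $K$ copies and coherently count the ones; this count is $nT$.
Rotate an ancilla by $\varphi(T)$, uncompute the count, apply $U_j$ to all copies, and measure the ancilla.
The next proposition controls the error of a whole adaptive sequence of tests.

\begin{proposition}
\label{prop:test}
Let $\eta>0$, $B\ge1$, and $K\ge55\sqrt B\,\Lambda/\eta^2$.
Apply a bounded number of adaptively chosen tests to register $i$, with columns $j_t$, thresholds $a_t$, and tolerances $\Delta_t\ge\eta$.
Let $y_t=1$ for ``yes'' and $y_t=0$ for ``no'', and suppose that on every run
\begin{equation}
\label{eq:budget}
\sum_t(\eta/\Delta_t)^2\,(y_t+M^{-2})\le B .
\end{equation}
Then there is a random variable $\xi_i\ge0$ with
$\E\xi_i\le660\sqrt B\,\Lambda/(K\eta)+6/\sqrt K$
such that, for all $t$,
\begin{equation}
\label{eq:answers}
y_t=1\ \Rightarrow\ c_{ij_t}\le a_t+\xi_i,\qquad\qquad
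y_t=0\ \Rightarrow\ c_{ij_t}\ge a_t-\Delta_t-\xi_i .
\end{equation}
\end{proposition}

Appendix~\ref{app:test} contains the proof.
By Eq.~\eqref{eq:budget}, a negative answer is almost free, and a positive answer is cheap when its tolerance is large.
To reach $K=O(\Lambda/\eta^2)$, we must solve the transport problem with $B=O(1)$.

\subsection{Choice of the thresholds}
\label{sec:cut}

We maintain a matrix $b$ of approximate upper bounds on $c$, and a distribution on the dual solutions that it allows.

\begin{definition}[Gibbs distribution of dual potentials]
Let $w=(u_1,\dots,u_M,v_1,\dots,v_M)$ with $v_1=0$, regarded as a point of $\mathbb R^d$, $d=2M-1$.
For a real $M\times M$ matrix $b$ and $\tau>0$, put
\begin{equation}
\cP(b)=\{w:u_i-v_j\le b_{ij}\ \forall i,j\},\quad
\ell(w)=\sum_iu_i-\sum_jv_j,\quad
F_\tau(b)=\ln\int_{\cP(b)}e^{\ell(w)/\tau}dw .
\end{equation}
Let $\mu_{b,\tau}$ be the distribution on $\cP(b)$ with density $e^{\ell/\tau-F_\tau(b)}$.
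A matrix $a$ is a \emph{quantile matrix} for $(b,\tau)$ if
\begin{equation}
\label{eq:quantile}
\tfrac1{10}\le\mu_{b,\tau}(u_i-v_j>a_{ij})\le\tfrac15\qquad\text{for all }i,j.
\end{equation}
\end{definition}

Since $\ell=M^{-1}\sum_{i,j}(u_i-v_j)$, the set $\cP(b)\cap\{\ell\ge-z\}$ has diameter $O(z)$ as $z\to\infty$, so the integral is finite.
The distribution is log-concave, and a quantile matrix can be found by classical sampling.
Algorithm~\ref{alg} gives the whole procedure.
We call one iteration of its outer loop a \emph{stage}, and one iteration of its inner loop a \emph{sweep}.

\begin{algorithm}[ht]
\caption{Evaluation of the OTL and a transport plan}
\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE $K$ copies of each $\ket{\psi_i}$, circuits $U_j$, accuracy $\varepsilon\in(0,1]$
\ENSURE An estimate $\hat\cL$ and a permutation $\hat\sigma$
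\STATE Let $\eta$ be the power of two in $(\varepsilon/12,\varepsilon/6]$. Set all $b_{ij}=1$.
\FOR{$\tau=1,\frac12,\frac14,\dots,\eta$}
\STATE Set $R_1=\dots=R_M=0$.
\REPEAT
\STATE Compute a quantile matrix $a$ for $(b,\tau)$.
\STATE Test the pairs $(i,j)$ in turn, with threshold $a_{ij}$ and tolerance $\tau(1+R_i/210)$, stopping at the first ``yes''.
\STATE If $(i,j)$ answered ``yes'', set $b_{ij}\leftarrow a_{ij}$ and $R_i\leftarrow R_i+1$. Abort if $\sum_iR_i>210M$.
\UNTIL{all $M^2$ pairs answer ``no''}
\ENDFOR
\STATE Return a permutation $\hat\sigma$ minimizing $\frac1M\sum_ib_{i\sigma(i)}$, and this minimum as $\hat\cL$.
\end{algorithmic}
\end{algorithm}

\section{Performance analysis}
\label{sec:perf}

Section~\ref{sec:main} shows that Algorithm~\ref{alg} is optimal.
Section~\ref{sec:shots} gives the exact scaling of the equal-shot estimator, and Sec.~\ref{sec:single} treats all procedures without quantum memory.
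All implicit constants are universal.

\subsection{Optimal number of copies}
\label{sec:main}

The following two theorems are our main result.

\begin{theorem}[Upper bound]
\label{th:upper}
There is a constant $C$ such that, for all $M\ge2$ and $\varepsilon\in(0,1]$, Algorithm~\ref{alg} is $\varepsilon$-accurate with
\begin{equation}
K=\lceil C\varepsilon^{-2}\ln M\rceil .
\end{equation}
It performs $O(M^3\log(2/\varepsilon))$ tests, each with at most $2K$ calls to a circuit $U_j$ or its inverse.
All its other quantum and classical operations take time polynomial in $M$, $n$, and $1/\varepsilon$.
\end{theorem}

\begin{theorem}[Lower bound]
\label{th:lower}
For all $M\ge2$ and $\varepsilon\le1/400$, every $\varepsilon$-accurate procedure has $K=\Omega(\varepsilon^{-2}\ln M)$.
This holds for arbitrary joint measurements of all $MK$ copies, even if only one of the two conditions in Eq.~\eqref{eq:goal} is required.
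\end{theorem}

The proofs are in Appendices~\ref{app:upper} and \ref{app:lower}.
The copy bound of Theorem~\ref{th:upper} uses only $0\le H_j\le I$.
Hence it also covers mixed training states, by purification.
It covers the trace-distance ground cost between pure states as well, for which $H_j=I-U_j\ket0\!\bra0^{\otimes n}U_j^\dagger$ and the test counts the copies that are not all zero.

\subsection{Number of shots for the equal-shot estimator}
\label{sec:shots}

Part of the gap between Proposition~\ref{prop:old} and Theorem~\ref{th:upper} comes from the analysis, but a factor $M$ comes from the estimator itself.

\begin{proposition}
\label{prop:shots}
Without any separation assumption, with probability at least $1-\delta$,
\begin{equation}
\label{eq:shots}
|\tilde\cL-\cL|\le\sqrt{\frac{2\ln(3M)+(2/M)\ln(1/\delta)}{N_s}},
\end{equation}
and the estimated plan has excess cost at most twice this bound.
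Conversely, for $\varepsilon\le1/400$, the equal-shot estimator is $\varepsilon$-accurate only if $N_s=\Omega(\varepsilon^{-2}\ln M)$.
\end{proposition}

The proof is in Appendix~\ref{app:shots}.
There we also show that repetition lowers the failure probability in Theorem~\ref{th:upper} to $\delta$, with
$K=O\big(\varepsilon^{-2}\ln(2/\delta)\,[\ln M+M^{-1}\ln(2/\delta)]\big)$.

\subsection{Optimal number of copies without quantum memory}
\label{sec:single}

Adaptive shots remove the logarithm from the equal-shot count.
First take $s$ shots on every pair.
Then, in each of $Ms$ rounds, solve the transport problem for the current estimates and take one more shot on each matched pair.
Output the permutation and the value computed in a uniformly random round.
This uses $K=2Ms$ copies.

\begin{theorem}
\label{th:single}
The above procedure is $\varepsilon$-accurate for $s=\lceil(110/\varepsilon)^2\rceil$.
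Conversely, for $\varepsilon\le1/400$, every $\varepsilon$-accurate procedure without quantum memory has $K=\Omega(M/\varepsilon^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:single}.
For linear costs, an upper bound of this order also follows from semi-bandit regret bounds \cite{ABL}.
The lower bound uses only the condition on the plan, and adapts the method of \cite{CCHL}.
Thus quantum memory reduces the dependence on $M$ exponentially, at no cost in the dependence on $\varepsilon$.

\section{Conclusion}
\label{sec:con}

The OTL and its transport plan can be obtained in polynomial time from $O(\log M/\varepsilon^2)$ copies of each training state, and no measurement does better.
We also found the exact orders for procedures without quantum memory and for the equal-shot estimator.

These results concern one evaluation of the loss for given finite ensembles, with the same number of copies of each state.
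Our constants are large, the algorithm assumes noiseless storage of all copies, and we have not determined the optimal dependence on the failure probability.
The lower bounds are worst-case statements in which the number of qubits is allowed to grow.
Particular circuit families may therefore need fewer copies, and identifying them is a natural next problem.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:test}}
\label{app:test}

Write $\psi=\psi_i$, $P=\ket\psi\!\bra\psi$, and $Q=I-P$.
The operator $\cN=\sum_kQ^{(k)}$ counts the disturbed copies.
For $0\le H\le I$, put $p=\bra\psi H\ket\psi$ and $T=\sum_kH^{(k)}$.
We first show that $T$ remains informative as long as $\cN$ is small.

\begin{lemma}
\label{lem:exc}
If $\chi$ is a unit vector and $\nu=\bra\chi\cN\ket\chi$, then $\|(\sqrt T-\sqrt{Kp})\chi\|\le6\sqrt{\nu+1}$.
\end{lemma}

\begin{proof}
We have $H\le2PHP+2QHQ\le2p+2Q$, and hence
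\begin{equation}
\label{eq:crude}
(\sqrt T-\sqrt{Kp})^2\le T+Kp\le3Kp+2\cN .
\end{equation}
This settles the case $p=0$.
Otherwise split $\chi=\chi_0+\chi_1$ into its components with $\cN\le Kp$ and $\cN>Kp$.
Equation~\eqref{eq:crude} gives $\|(\sqrt T-\sqrt{Kp})\chi_1\|^2\le5\nu$.

Put $\ket\zeta=QH\ket\psi$, so that $\|\zeta\|^2\le p$. Then
\begin{equation}
T-Kp=S+S^\dagger+V,\qquad S=\sum_k(\ket\psi\!\bra\zeta)^{(k)},\qquad V=\sum_k\big(Q(H-p)Q\big)^{(k)} .
\end{equation}
By the Cauchy--Schwarz inequality, $\|S\chi_0\|\le\sqrt p\sum_k\|Q^{(k)}\chi_0\|\le\sqrt{Kp\nu}$.
Since $[S,S^\dagger]=\sum_k(\|\zeta\|^2P-\ket\zeta\!\bra\zeta)^{(k)}\le Kp$, we get $\|S^\dagger\chi_0\|\le\sqrt{Kp(\nu+1)}$.
The operator $V$ preserves each joint eigenspace of the $Q^{(k)}$, and its norm there is at most the value of $\cN$.
Thus $\|V\chi_0\|\le\|\cN\chi_0\|\le\sqrt{Kp\nu}$.
The scalar inequality $|\sqrt t-\sqrt{Kp}|\le|t-Kp|/\sqrt{Kp}$ now yields $\|(\sqrt T-\sqrt{Kp})\chi_0\|\le3\sqrt{\nu+1}$.
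Finally, $3+\sqrt5<6$.
\end{proof}

Next we bound the damage of one test.

\begin{lemma}
\label{lem:damage}
Apply a test with $a>\Delta$, $\beta\le1$, and $Ka^2\ge1$ to a unit vector $\chi$.
Let $y$ be the outcome, $\chi'$ the normalized post-measurement state, and $\nu,\nu'$ the expectations of $\cN$ in $\chi,\chi'$. Then
\begin{equation}
\E\nu'-\nu\le1500\,\beta^2\,\E\big[(y+M^{-2})(Ka^2+\nu')\big].
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi$ is nonincreasing, it vanishes for $t\ge Ka^2$, and $\ln(\varphi+1/M)$ is $\beta$-Lipschitz.
Hence, for $x\in[0,1]$,
\begin{equation}
\label{eq:lip}
|\varphi(t+x)-\varphi(t)|\le\gamma(t)x,\qquad \gamma(t)=\beta\,(\varphi(t)+1/M)\,\mathbf 1[t<Ka^2].
\end{equation}
Since $A_0^2+A_1^2=I$, we have $\E\nu'-\nu=\sum_k\bra\chi D_k\ket\chi$ with
$D_k=P^{(k)}-A_0P^{(k)}A_0-A_1P^{(k)}A_1$.

Restrict to the eigenspace of $T-H^{(k)}$ with eigenvalue $t$, on which $D_k$ acts only on copy $k$.
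Put $g=\varphi(t+H)-\varphi(t)$ and $G=I-\cos g$.
The pair $(A_0,A_1)$ is the rotation of $(\cos g,\sin g)$ by the scalar angle $\varphi(t)$. Therefore
\begin{equation}
D_k=P-(\cos g)P(\cos g)-(\sin g)P(\sin g)\le GP+PG\le G+PGP,
\end{equation}
where the last step is $QGQ\ge0$.
By Eq.~\eqref{eq:lip}, $0\le G\le g^2/2\le\gamma(t)^2H/2$. It follows that
\begin{equation}
D_k\le\tfrac12\,\gamma(T-H^{(k)})^2\,(H^{(k)}+p).
\end{equation}
The operators on the right commute, and
$\gamma(T-H^{(k)})\le\beta e^\beta(\varphi(T)+1/M)\mathbf 1[T<Ka^2+1]$.
Sum over $k$, and use $(\varphi+1/M)^2\le5(\sin^2\varphi+M^{-2})$, $5e^2/2<19$, and $Kp\le2T+2(\sqrt T-\sqrt{Kp})^2$.
This gives
\begin{equation}
\sum_kD_k\le19\beta^2(A_1^2+M^{-2})\,W,\qquad W=3(Ka^2+1)+2(\sqrt T-\sqrt{Kp})^2 .
\end{equation}
As $W$ commutes with $A_0$ and $A_1$,
\begin{equation}
\bra\chi(A_1^2+M^{-2})W\ket\chi=\E\big[(y+M^{-2})\bra{\chi'}W\ket{\chi'}\big].
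\end{equation}
By Lemma~\ref{lem:exc}, $\bra{\chi'}W\ket{\chi'}\le3Ka^2+75+72\nu'\le78(Ka^2+\nu')$, and $19\cdot78<1500$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Given the classical history, the registers are in a product of pure states, and tests on other registers leave register $i$ unchanged.
Let $\nu_t$ be the expectation of $\cN$ in its state after its $t$-th test, so that $\nu_0=0$. Define
\begin{equation}
\xi_i=6\sqrt{(1+\max_t\nu_t)/K}.
\end{equation}
After a ``yes'', the state is supported on $T<Ka^2$.
After a measured ``no'', it is supported on $\varphi(T)<\pi/2$.
This implies $\beta(Ka^2-T)<\Lambda$, and so $T>Ka(a-\Delta)\ge K(a-\Delta)^2$.
In both cases Lemma~\ref{lem:exc} gives Eq.~\eqref{eq:answers}.
If $a\le\Delta$, Eq.~\eqref{eq:answers} is trivial.

It remains to bound $\E\xi_i$. Put
\begin{equation}
\alpha=\frac{\Lambda}{K\eta^2},\qquad Y_t=\frac{\nu_t}{K\eta^2},\qquad
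\kappa_t=1500\,\alpha^2\Big(\frac\eta{\Delta_t}\Big)^2(y_t+M^{-2}).
\end{equation}
By assumption, $\sum_t\kappa_t\le\bar\kappa:=1500\alpha^2B\le1/2$.
A measured test has $a>\Delta\ge\eta$, so $\beta\le\alpha\eta/\Delta\le1$, $Ka^2\ge1$, and $\beta^2Ka^2=\alpha^2(\eta/\Delta)^2K\eta^2$.
Lemma~\ref{lem:damage} thus gives
\begin{equation}
\E\big[(1-\kappa_t)(1+Y_t)\mid\text{history before the test}\big]\le1+Y_{t-1},
\end{equation}
which also holds for an unmeasured test.
Consequently $X_t=(1+Y_t)\prod_{s\le t}(1-\kappa_s)-(1-\bar\kappa)$ is a supermartingale with $X_0=\bar\kappa$.
The product is at least $1-\bar\kappa\ge1/2$, so $X_t\ge Y_t/2\ge0$.
The maximal inequality for nonnegative supermartingales gives $\Pr(\max_tY_t\ge x^2)\le2\bar\kappa/x^2$.
Integrating over $x$, we get $\E\sqrt{\max_tY_t}\le2\sqrt{2\bar\kappa}$. Hence
$\E\xi_i\le12\eta\sqrt{2\bar\kappa}+6/\sqrt K\le660\sqrt B\,\alpha\eta+6/\sqrt K$.
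\end{proof}

\section{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

Let $\OPT(b)=\min_\sigma\sum_ib_{i\sigma(i)}$, so that $\OPT(c)=M\cL$.
By linear programming duality, $\OPT(b)=\max_{\cP(b)}\ell$.
We begin with standard properties of the Gibbs distribution (cf.\ \cite{KV}).

\begin{lemma}
\label{lem:gibbs}
Let $b,b'$ be real matrices.
\begin{enumerate}
\item[(a)] If $b_{ij}\le b'_{ij}+x_i$ for all $i,j$, then $F_\tau(b)\le F_\tau(b')+\sum_ix_i/\tau$ and $\OPT(b)\le\OPT(b')+\sum_ix_i$.
\item[(b)] The mean $\bar w$ of $\mu_{b,\tau}$ satisfies $\ell(\bar w)\ge\OPT(b)-d\tau$.
Moreover, $\mu_{b,\tau}(\ell\le\OPT(b)-z)\le2^de^{-z/(2\tau)}$.
\item[(c)] $F_{\tau/2}(b)-F_{\tau/2}(b')\le F_\tau(b)-F_\tau(b')+(\OPT(b)-\OPT(b'))/\tau+d\ln2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), translate each $u_i$ by $x_i$.
For the rest, put
\[
G_\tau(b)=F_\tau(b)-\OPT(b)/\tau=\ln\int_{\cP(b)}e^{-(\OPT(b)-\ell)/\tau}dw,
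\]
which is nondecreasing in $\tau$.
Contracting $\cP(b)$ by a factor $t\in(0,1]$ toward a maximizer of $\ell$ shows that $G_{t\tau}(b)\ge G_\tau(b)+d\ln t$.
Hence $(\OPT(b)-\ell(\bar w))/\tau^2=\partial_\tau G_\tau(b)\le d/\tau$.
Also $\E e^{(\OPT(b)-\ell)/(2\tau)}=e^{G_{2\tau}(b)-G_\tau(b)}\le2^d$, and Markov's inequality completes (b).
Part (c) follows from $G_{\tau/2}(b)\le G_\tau(b)$ and $G_{\tau/2}(b')\ge G_\tau(b')-d\ln2$.
\end{proof}

The next two lemmas use the special form of the transport constraints.
Regard the entries of $w$ as values on the $2M$ vertices of the complete bipartite graph, and write $\nabla_ew=u_i-v_j$ for the edge $e=(i,j)$.
For any spanning tree $\mathcal T$, the map $w\mapsto(\nabla_ew)_{e\in\mathcal T}$ preserves volume, because both it and its inverse are integer matrices.

\begin{lemma}
\label{lem:tree}
For any positive edge weights $s_e$, there is a spanning tree $\mathcal T$ such that the set
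$\mathcal D=\{w:|\nabla_ew|\le s_e\text{ for all }M^2\text{ edges}\}$
has volume at least $\prod_{e\in\mathcal T}(s_e/4)$.
\end{lemma}

\begin{proof}
Round $s_e$ down to a power of two $r_e$, and let $\mathcal T$ be a minimum spanning tree for these weights.
For a power of two $r$, call the connected components of the edges with $r_e\le r$ the $r$-clusters.
They are also the components of the tree edges with $r_e\le r$.

We choose the tree coordinates in increasing order of weight, so that the values of $w$ on every $r$-cluster lie in an interval of length $r$.
For small $r$ the clusters are single vertices.
In general, an $r$-cluster consists of $m$ clusters of level $r/2$, joined by $m-1$ tree edges of weight $r$.
Consider the midpoints of the ranges of $w$ on these $m$ subclusters, and their $m-1$ offsets from the first midpoint.
Given the earlier coordinates, the offsets are a volume-preserving affine function of the $m-1$ new coordinates.
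If all offsets lie in $[-r/4,r/4]$, then all values on the cluster are within $r/2$ of the first midpoint, as required.

By Fubini's theorem, the points constructed in this way have volume $\prod_{e\in\mathcal T}(r_e/2)\ge\prod_{e\in\mathcal T}(s_e/4)$.
They belong to $\mathcal D$, since the ends of any edge $e$ lie in one $r_e$-cluster.
\end{proof}

\begin{lemma}
\label{lem:cert}
If $a$ is a quantile matrix for $(b,\tau)$, then $F_\tau(b)\le F_\tau(a)+5d$ and $\OPT(b)\le\OPT(a)+d\tau$.
\end{lemma}

\begin{proof}
Let $\bar w$ be the mean of $\mu_{b,\tau}$, and let $s_e>0$ be the standard deviation of $\nabla_ew$, whose law is log-concave.
A log-concave real variable exceeds its mean with probability at least $\exp(-1)$, and its density is at most the inverse of its standard deviation \cite[Lemmas~5.4 and 5.5]{LV}.
Thus $\nabla_ew>\nabla_e\bar w+s_e/6$ with probability at least $\exp(-1)-1/6>1/5$.
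By Eq.~\eqref{eq:quantile}, $a_e\ge\nabla_e\bar w+s_e/6$ for every $e$.

With $\mathcal D$ and $\mathcal T$ from Lemma~\ref{lem:tree}, this implies $\bar w+\mathcal D/6\subset\cP(a)$.
In particular $\ell(\bar w)\le\OPT(a)$, and Lemma~\ref{lem:gibbs}(b) gives the second claim.
Since $\mathcal D=-\mathcal D$, Jensen's inequality gives
\begin{equation}
F_\tau(a)\ge\ell(\bar w)/\tau+\sum_{e\in\mathcal T}\ln(s_e/24).
\end{equation}
On the other hand, $F_\tau(b)-\ell(\bar w)/\tau$ is the differential entropy of $\mu_{b,\tau}$.
Entropy is subadditive in the tree coordinates, and a real variable with standard deviation $s$ has entropy at most the Gaussian value, which is less than $\ln(4.2s)$. Therefore
\begin{equation}
F_\tau(b)\le\ell(\bar w)/\tau+\sum_{e\in\mathcal T}\ln(4.2s_e).
\end{equation}
The first claim follows from $\ln(24\cdot4.2)<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
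\emph{Damage.}
On every run, a stage has at most $210M+1$ sweeps, and hence at most $211M^2$ tests on register $i$.
Its successive positive answers on that register have tolerances $\tau(1+m/210)$, $m=0,1,\dots$, and $\sum_{m\ge0}(1+m/210)^{-2}\le211$.
So the stage contributes at most $422(\eta/\tau)^2$ to Eq.~\eqref{eq:budget}.
Summing over $\tau$, we may take $B=600$.
For $C$ large enough, Proposition~\ref{prop:test} gives $\E\xi_i\le\eta/20$. Thus, with probability at least $19/20$,
\begin{equation}
\label{eq:good}
\sum_i\xi_i\le M\eta .
\end{equation}
Assume Eq.~\eqref{eq:good}, and assume that every computed matrix $a$ satisfies Eq.~\eqref{eq:quantile}.

\emph{Number of cuts.}
Put $\Phi_\tau=F_\tau(b)-F_\tau(c)$.
By Eq.~\eqref{eq:answers}, at all times
\begin{equation}
\label{eq:inv}
c_{ij}\le b_{ij}+\xi_i ,
\end{equation}
so $\Phi_\tau\ge-M$ by Lemma~\ref{lem:gibbs}(a).
Each ``yes'' removes at least one tenth of the mass of $\mu_{b,\tau}$, and so lowers $\Phi_\tau$ by at least $1/10$.
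Hence a stage that starts with $\Phi_\tau\le20M$ has at most $210M$ positive answers and does not abort.
The first stage starts with $\Phi_1\le M$, because $b_{ij}\le c_{ij}+1$.

Suppose that the stage $\tau$ ends without aborting.
Its last sweep gives $a_{ij}\le c_{ij}+x_i$ for all $i,j$, where $x_i=\tau(1+R_i/210)+\xi_i$ and $\sum_ix_i\le3M\tau$.
By Lemmas~\ref{lem:cert} and \ref{lem:gibbs}(a), at this point
\begin{equation}
\label{eq:end}
\Phi_\tau\le13M,\qquad \OPT(b)\le\OPT(c)+5M\tau .
\end{equation}
Lemma~\ref{lem:gibbs}(c) then gives $\Phi_{\tau/2}\le13M+5M+2M=20M$.
By induction, no stage aborts.

\emph{Accuracy.}
Equation~\eqref{eq:inv} and Eq.~\eqref{eq:end} with $\tau=\eta$ give
\begin{equation}
\cL\le c(\hat\sigma)\le\hat\cL+\eta\le\cL+6\eta .
\end{equation}
Since $6\eta\le\varepsilon$, Eq.~\eqref{eq:goal} follows.

\emph{Running time.}
There are $O(M\log(2/\varepsilon))$ sweeps, each with at most $M^2$ tests.
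It remains to compute the quantile matrices.
We use the following result \cite{LV,LV2}.
Suppose that a convex body with a membership oracle contains a known ball of radius $r$ and has diameter at most $R$.
Then a log-concave density on it, which can be evaluated up to normalization and whose logarithm varies by at most $V$, can be sampled within total variation $\delta'$ in time polynomial in $d$, $R/r$, $V$, and $1/\delta'$.

On every run $0\le b_{ij}\le1$, if we clip the thresholds at $1$, because a ``yes'' requires $a_{ij}>0$.
By Lemma~\ref{lem:gibbs}(b), restricting $\cP(b)$ to $\ell\ge-z$, with $z=4M+2\ln(1/\delta')$, loses mass at most $\delta'$.
The restricted body contains the ball of radius $1/2$ around $u=(-1,\dots,-1)$, $v=0$.
On it, $-Mz-M^2\le u_i-v_j\le1$ and $V\le(M+z)/\eta$.
Hence sampling takes polynomial time.

Take $a_{ij}$ to be the empirical $85\%$ quantile of $u_i-v_j$ over $O(\log(M/\varepsilon))$ independent samples, with $\delta'$ inverse polynomial.
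By Hoeffding's inequality, Eq.~\eqref{eq:quantile} then holds with a margin of $1/50$, for all pairs in all sweeps, except with probability $1/100$.
Given $v$, the variable $u_i$ is a constant minus an exponential variable of mean $\tau$, so the density of $u_i-v_j$ is at most $1/\tau$.
We may therefore round the thresholds to multiples of $\tau/100$.
Finally, implementing the ancilla rotations to inverse polynomial precision changes the output distribution by at most $1/100$.
The total failure probability is less than $1/10$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

Put $h=200\varepsilon\le1/2$ and $f(x)=\frac12\sqrt{2+x}$.
On $[-1,1]$ we have $1/7\le f'\le1/4$.
We first realize arbitrary two-valued observables by the local ground cost.

\begin{lemma}
\label{lem:embed}
Let $Z_1,\dots,Z_M$ be Hermitian unitaries on $r$ qubits.
There are unitaries $U_j$ on $n=4r$ qubits such that the training states $\ket{\phi_i}\ket0^{\otimes3r}$ have $c_{ij}=f(\bra{\phi_i}Z_j\ket{\phi_i})$.
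Moreover, a shot is equivalent to a measurement of $Z_j$.
\end{lemma}

\begin{proof}
Let $U_j^\dagger$ first flip the last $2r$ qubits on the $+1$ eigenspace of $Z_j$.
Then, for each $l\le r$, let it write the complement of qubit $l$ into qubit $r+l$.
The first $2r$ qubits now contain exactly $r$ ones.
So the fraction of ones is $(2+y)/4$, where $y=\pm1$ is distributed as the outcome of $Z_j$.
\end{proof}

\paragraph{Reduction to classical samples.}
Take $r=M$, and let $Z_j$ be the Pauli $Z$ operator on qubit $j$.
For $t\in[-1,1]^{M\times M}$, let $q_i(y)=\prod_j(1+ht_{ij}y_j)/2$ on $\{\pm1\}^M$, and put
$\ket{\phi_i}=\sum_y\sqrt{q_i(y)}\,\omega_{iy}\ket y$
with independent uniform phases $\omega_{iy}$.
Then $c_{ij}=f(ht_{ij})$ for all phases.
Averaged over the phases, the state $\ket{\phi_i}^{\otimes K}$ can be prepared by drawing $K$ samples from $q_i$ and forming the uniform superposition of their distinct orderings.
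Hence it suffices to prove the lower bounds for procedures that see, for each $(i,j)$, $K$ independent signs of mean $ht_{ij}$.

\paragraph{The value.}
We use two priors with matching moments, as in \cite{CL}.
Suppose $M\ge121$ and put $J=\lfloor\log_{121}M\rfloor$.
Lagrange interpolation gives weights $\lambda_0,\dots,\lambda_J$ such that $g(-1)=\sum_m\lambda_mg(m/J)$ for all polynomials $g$ of degree at most $J$.
They satisfy $\sum_m\lambda_m=1$ and
\begin{equation}
\sum_m|\lambda_m|\le\sum_m\frac{(2J)^J}{m!(J-m)!}=\frac{(4J)^J}{J!}\le11^J\le\sqrt M .
\end{equation}
With $A=\sum_m(\lambda_m)_+\le\sqrt M$, the probability measures
\begin{equation}
\pi_0=\frac1A\sum_m(\lambda_m)_+\delta_{m/J},\qquad
\pi_1=\frac1A\Big(\delta_{-1}+\sum_m(-\lambda_m)_+\delta_{m/J}\Big)
\end{equation}
have equal moments up to order $J$.
Draw all $t_{ij}$ independently from $\pi_0$, or all from $\pi_1$.

Under $\pi_0$ we have $\cL\ge f(0)$.
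Under $\pi_1$, match the rows in turn to free columns with $t_{ij}=-1$ whenever possible.
The expected number of unmatched rows is at most $\sum_{m\ge1}(1-1/A)^m\le\sqrt M$.
With probability at least $1-4/\sqrt M$, at most $M/4$ rows are unmatched, and then
$\cL\le f(0)-\frac34\cdot\frac h7+\frac14\cdot\frac h4\le f(0)-8\varepsilon$.
So an accurate estimate of $\cL$ forces the two distributions of the data to have total variation distance at least $4/5-4/\sqrt M$.

For one entry $t$, the density of the $K$ signs relative to the uniform distribution is
$\sum_{S\subset\{1,\dots,K\}}(ht)^{|S|}\prod_{k\in S}y_k$.
If $eKh^2\le121^{-5}(J+1)$, then by Parseval's identity the squared $L^2$ distance between its two mixtures is at most
\begin{equation}
4\sum_{m>J}\binom Kmh^{2m}\le4\sum_{m>J}\Big(\frac{eKh^2}m\Big)^m\le8\cdot121^{-5(J+1)}\le8M^{-5}.
\end{equation}
Summing over the $M^2$ independent entries bounds the total variation distance by $\sqrt{2/M}$, a contradiction.
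Hence $K=\Omega(h^{-2}\ln M)$.

For $M<121$, compare $t\equiv0$ with $t\equiv-1$.
The losses differ by at least $h/7>2\varepsilon$, and the $\chi^2$ divergence of the data is $(1+h^2)^{M^2K}-1$.
Hence $K=\Omega(h^{-2})$, which suffices.

\paragraph{The plan.}
Choose $j_1,\dots,j_M$ independently and uniformly from $\{1,\dots,M\}$.
Set $t_{ij}=-1$ if $j=j_i$, and $t_{ij}=0$ otherwise.
Let $N$ be the number of distinct $j_i$. Then
\begin{equation}
\label{eq:regret}
\frac{c(\hat\sigma)-\cL}{f(0)-f(-h)}=\frac{N-\#\{i:\hat\sigma(i)=j_i\}}M\in[0,1].
\end{equation}
If the plan is accurate with probability $9/10$, the expectation of this ratio is at most $1/10+7/200$.
Also, $\E N/M=1-(1-1/M)^M\ge1/M+1/4$ for $M\ge2$.
So some $i$ satisfies
\begin{equation}
\label{eq:guess}
\Pr(\hat\sigma(i)=j_i)\ge1/M+0.11 .
\end{equation}
The other rows are independent of $j_i$.
Let $L_j$ be the density of the data of row $i$ given $j_i=j$, relative to the uniform distribution.
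Under the uniform distribution, $\E(L_j-1)^2=(1+h^2)^K-1$. Thus
\begin{equation}
\Pr(\hat\sigma(i)=j_i)\le\frac1M\E\max_jL_j\le\frac1M+\sqrt{\frac{e^{Kh^2}-1}M}.
\end{equation}
If $Kh^2\le(\ln M)/100$, then $e^{Kh^2}-1\le M^{1/100}-1\le M/100$, which contradicts Eq.~\eqref{eq:guess}.
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:shots}}
\label{app:shots}

Let $e_{ij}(m)$ be the absolute error of the estimate of $c_{ij}$ from its first $m$ shots.
Hoeffding's bound \cite{Hoeffding} states that the mean of $m$ independent variables in $[0,1]$ with expectation $p$ deviates to $q$ or beyond with probability at most $e^{-m\,\mathrm{kl}(q\|p)}$, where $\mathrm{kl}$ is the binary relative entropy.
Relative entropy dominates the squared Hellinger distance, so $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Hence
\begin{equation}
\label{eq:tail}
\Pr(e_{ij}(m)\ge x)\le2e^{-mx^2},\qquad \E\exp\big(m\,e_{ij}(m)^2/2\big)\le3,\qquad \E\,e_{ij}(m)^4\le4/m^2 .
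\end{equation}
For a fixed $\sigma$, independence and the Cauchy--Schwarz and Markov inequalities give
\begin{equation}
\label{eq:fixed}
\Pr\Big(\frac1M\sum_ie_{i\sigma(i)}(m)>x\Big)\le3^Me^{-Mmx^2/2}.
\end{equation}
A union bound over $M!\le M^M$ permutations shows that, with probability $1-\delta$, every $c(\sigma)$ is estimated within the right-hand side of Eq.~\eqref{eq:shots}.
This proves both upper bounds.
On the instances of Appendix~\ref{app:lower}, the estimator sees exactly $N_s$ independent signs of mean $ht_{ij}$ for each pair.
So the lower bound proved there applies with $N_s$ in place of $K$. \qed

\medskip
To amplify Theorem~\ref{th:upper}, run Algorithm~\ref{alg} $r=\lceil\log_{10}(2/\delta)\rceil$ times on fresh copies.
Evaluate each returned permutation with $\lceil2\varepsilon^{-2}(\ln3+M^{-1}\ln(2r/\delta))\rceil$ fresh shots per matched pair.
Output the permutation with the lowest evaluation, together with that evaluation.
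By Eq.~\eqref{eq:fixed}, with probability at least $1-\delta$ some run succeeds and all evaluations are within $\varepsilon$.
Then Eq.~\eqref{eq:goal} holds with $3\varepsilon$ in place of $\varepsilon$.

\section{Proof of Theorem~\ref{th:single}}
\label{app:single}

\paragraph{Upper bound.}
Draw an infinite sequence of shots for each pair in advance, and define $e_{ij}(m)$ as in Appendix~\ref{app:shots}.
Let $\sigma_t$ and $\cL_t$ be the permutation and the value in round $t$.
Let $E_t$ be the average current error on the pairs of $\sigma_t$.
For an optimal $\sigma_*$, put $E_*=\frac1M\sum_i\sup_{m\ge s}e_{i\sigma_*(i)}(m)$. Then
\begin{equation}
\cL\le c(\sigma_t)\le\cL_t+E_t,\qquad \cL_t\le\cL+E_* ,
\end{equation}
so both errors in Eq.~\eqref{eq:goal} are at most $E_t+E_*$.

The sample means $\bar x_m$ of one pair form a reverse martingale, and a shot with mean $p$ has variance at most $p$.
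Doob's inequality gives $\E\sup_{m\ge s}(\bar x_m-p)^2\le4p/s$.
Since $|\sqrt{\bar x_m}-\sqrt p|\le|\bar x_m-p|/\sqrt p$, and the error vanishes if $p=0$, we get $\E E_*\le2/\sqrt s$.

Each term $e_{ij}(m)$ occurs in at most one $E_t$, because a matched pair receives a new shot.
Using $x\le s^{-1/2}+s^{3/2}x^4$ and Eq.~\eqref{eq:tail}, we obtain
\begin{equation}
\frac1{Ms}\sum_{t=1}^{Ms}\E E_t\le\frac1{\sqrt s}+\frac{s^{3/2}}{M^2s}\sum_{i,j}\sum_{m\ge s}\frac4{m^2}\le\frac9{\sqrt s}.
\end{equation}
For a random round, therefore, $\E(E_t+E_*)\le11/\sqrt s\le\varepsilon/10$, and Markov's inequality applies.

\paragraph{Lower bound.}
Fix $M$, $K$, and $h=200\varepsilon$.
In Lemma~\ref{lem:embed}, take pairwise anticommuting Pauli operators $Z_1,\dots,Z_M$ in dimension $D=2^r$, and let $D\to\infty$.
Put $\rho_j=(I-hZ_j)/D$, and let $g$ be a circular complex Gaussian vector with covariance $\rho_j$.
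Let $\Gamma_j$ be the law of $g/\|g\|$ after reweighting by $\|g\|^{2K}/A_K$, where $A_K=\E\|g\|^{2K}\ge1$.
Since $\|\rho_j\|\le2/D$, we have $\|g\|^2\to1$ in every $L^p$ with $p<\infty$, and $\bra gZ_l\ket g\to-h\delta_{jl}$ in probability.

Choose $j_1,\dots,j_M$ independently and uniformly, and draw $\phi_i$ from $\Gamma_{j_i}$ independently.
The cost matrix then differs by $o(1)$ in probability from the matrix used in Eq.~\eqref{eq:regret}.
The derivation of Eq.~\eqref{eq:guess} leaves a margin of $0.005$, so for large $D$ an accurate procedure satisfies Eq.~\eqref{eq:guess} for some $i$.

Fix this $i$, and regard the other rows as internal randomness.
We may assume that all $K$ copies of $\phi_i$ are measured with rank-one POVMs.
Condition on the internal randomness, and consider a transcript with POVM elements $\ket{x_k}\!\bra{x_k}$, $k=1,\dots,K$.
By Wick's formula, its probability (or density) under $\Gamma_j$ is
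\begin{equation}
\frac1{A_K}\E\prod_k|\braket{x_k|g}|^2=\frac1{A_K}\mathrm{per}\big(\bra{x_k}\rho_j\ket{x_l}\big)_{k,l}\ge\frac1{A_K}\prod_k\bra{x_k}\rho_j\ket{x_k}.
\end{equation}
Here we used that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries \cite{Marcus}.
So the law of the transcript is within total variation $1-1/A_K=o(1)$ of its law $\mathbb P_j$ on copies of $\rho_j$.

Let $\mathbb Q$ be the law on copies of $I/D$.
The likelihood ratio of one outcome $x$ is $1-hz_j$, where $z_j=\bra xZ_j\ket x/\braket{x|x}$.
Under $\mathbb Q$, the variable $z_j$ has conditional mean zero.
Anticommutation gives $(\sum_jz_jZ_j)^2=\sum_jz_j^2\,I$, and hence $\sum_jz_j^2\le1$.
Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, the chain rule yields $\sum_j\mathrm{KL}(\mathbb Q\|\mathbb P_j)\le Kh^2$.
By Pinsker's inequality,
\begin{equation}
\Pr(\hat\sigma(i)=j_i)\le\frac1M+\sqrt{\frac{Kh^2}{2M}}+o(1).
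\end{equation}
Comparison with Eq.~\eqref{eq:guess} gives $K=\Omega(M/h^2)=\Omega(M/\varepsilon^2)$. \qed

\end{document}
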